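# A DIRECT METHOD FOR RATES OF $r^{\text{th}}$-MEAN CONVERGENCE IN ADAPTIVE FILTERING

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of Kouritzin's rates of $r^{\text{th}}$-mean convergence for the algorithm $h_{k+1}=h_k+k^{-\alpha}(b_k-A_kh_k)$, $0<\alpha\le1$, started at a non-random point. The coefficients have constant means, and their centered, weighted partial sums obey a moment bound of order $\delta$. The matrices $A_k$ are symmetric and positive semi-definite with positive definite mean, and they are uniformly bounded or satisfy an exponential moment condition. For a range of $r$ which depends on $\alpha$ and $\delta$ and contains Kouritzin's range, the $L_r$ error is $O(k^{-\alpha/2})$ if $\alpha<1$. If $\alpha=1$, it is $O(k^{-\eta})$ for every $\eta\le\frac12$ below the smallest eigenvalue of $EA_1$. The proof rests on a change of variables built from running averages of the coefficients. It needs neither blocks of time nor successive refinement of the rate, and one argument covers all $\alpha$ and both moment conditions.

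KEY WORDS: Adaptive filtering, rates of $r^{\text{th}}$-mean convergence, averaging, dependent data

## 1 INTRODUCTION

Many procedures in adaptive filtering and system identification solve a linear system $A_*h=b_*$ from observations $A_k$ and $b_k$ whose means $A_*$ and $b_*$ are unknown. The basic one is

$$h_{k+1}=h_k+\mu_k(b_k-A_kh_k),\qquad \mu_k=k^{-\alpha},\qquad k=1,2,3,\ldots,\tag{1}$$

where $0<\alpha\le 1$. In least-squares prediction $A_k$ is the outer product of a regressor with itself, so it is positive semi-definite but usually singular, and successive observations are dependent. One wants to know how fast $E\|h_k-h_*\|^r$ tends to zero, where $h_*=A_*^{-1}b_*$.

Watanabe [14] obtained rates for $\mu_k=1/k$ under $\phi$- and $\psi$-mixing, and Gerencsér [7] treated more general algorithms with a resetting mechanism. Kouritzin [8, Propositions 2 and 4] handled every $\alpha$ without resetting, and his only dependence assumption is a moment bound for partial sums with non-random weights. Later work includes almost sure results (Berger [1], Kouritzin and Sadeghi [9]) and moment bounds for coefficients driven by a Markov chain (Durmus et al. [6]). We know of no proof of Kouritzin's propositions, in their full generality, other than the original one.

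That proof divides time into blocks and estimates products of the matrices $I-\mu_lA_*$ block by block. It then improves a crude error bound in several rounds, each in a different $L_\nu$ space. For unbounded $A_k$, the exponents are tuned by an implicitly defined parameter, and the cases $\alpha=1$ and $\alpha<1$ are argued separately.

This note proves both propositions without any of those steps. Let $u_k$ and $U_k$ be running averages of $b_k-A_kh_*$ and $A_k-A_*$. We study

$$y_k=(I+U_k)(h_k-h_*-u_k).$$

An exact identity shows that $y_k$ follows the mean dynamics $y\mapsto(I-\mu_kA_*)y$, up to terms which each contain one of the small averages. One elementary inequality absorbs these terms and leaves a scalar one-step recursion for the $L_r$ norm of $y_k$.

The ingredients have precedents. From [8, Lemmas 7 and 8] we keep the idea of subtracting an auxiliary process and then using semi-definiteness to get a crude bound. Running averages of the noise appear in the almost sure analyses of Ljung [11] and of Walk and Zsidó [13]. They are subtracted from the iterates to obtain error bounds by Bravo and Cominetti [2], Chandak [3] and Chandak et al. [4]; the last paper treats dependent additive noise. Subtraction alone does not settle our problem, because a bound for non-random weights does not apply to sums of $(A_k-A_*)h_k$. The factor $I+U_k$ which deals with these is the near-identity transformation of averaging theory (see Sastry and Bodson [12, Chapter 4], and compare the perturbed-state method in Kushner and Yin [10]). The final scalar recursion is of the type studied by Chung [5]. Our contribution is to combine these devices with the absorption inequality (11) below, which closes the estimate in a single norm. No result from these references is used in the proof.

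Section 2 states the conditions and results and checks that they contain those of [8]. Section 3 gives the proof, apart from two short lemmas which are proved in Section 4.

## 2 MAIN RESULT

Fix a positive integer $d$ and $0<\alpha\le1$. We write $\|\cdot\|$ for the Euclidean norm and for the induced matrix norm. For a random scalar, vector or matrix $X$, we write $\|X\|_\nu$ for the $L_\nu$ norm of $\|X\|$, $1\le\nu\le\infty$. Let $\{A_k\}_{k\ge1}$ and $\{b_k\}_{k\ge1}$ be $\mathbb R^{d\times d}$-valued and $\mathbb R^d$-valued processes on a common probability space. Consider the following conditions.

**Condition 1.** The means $A_*=EA_k$ and $b_*=Eb_k$ exist and do not depend on $k$.

**Condition 2.** Each $A_k$ is symmetric and positive semi-definite, and the smallest eigenvalue $\lambda_{\min}$ of $A_*$ is positive.

**Condition 3.** There are constants $\delta\ge2$ and $c_\delta$ such that

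$$E\Big|\sum_{l=j}^kf_l\,\xi_l\Big|^\delta\le c_\delta\Big(\sum_{l=j}^kf_l^2\Big)^{\delta/2}\tag{2}$$

for all $1\le j\le k$ and all real constants $f_j,\ldots,f_k$, whenever $\{\xi_l\}$ is a fixed component of $\{b_l-b_*\}$ or of $\{A_l-A_*\}$.

**Condition 4.** There are $a>0$ and $\beta_0>1/\alpha$ such that $\sup_kE\exp\{a\|A_k\|^{\beta_0}\}<\infty$.

*Remark 1* Only Condition 3 restricts the dependence. It is verified in [8, Examples 1–4 and Section 5] under suitable decaying covariance, strong mixing, $L$-mixing and weak multiplicativity assumptions. Those verifications are separate from the convergence theorem and are not repeated here.

We use the following definitions throughout.

**(A)** $\mu_k=k^{-\alpha}$.

**(B)** $\{h_k\}$ solves (1) with $h_1$ non-random.

**(C)** $h_*=A_*^{-1}b_*$.

**(D)** $\eta$ is any number with $0<\eta\le\frac12$ and $\eta<\lambda_{\min}$.

**(E)** $\gamma_k=k^{-\eta}$ if $\alpha=1$, and $\gamma_k=\mu_k^{1/2}$ if $\alpha<1$. In either case $\mu_k^{1/2}\le\gamma_k$.

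**(F)** $m$ is any real number with $m\ge\max\{1,\,2(1-\alpha)/\alpha\}$. If $\alpha=\frac23$, we also require $m>1$.

**Proposition 2** *Assume Conditions 1–4. If $r\ge1$ and $1+m<\delta/r$, then there is a constant $c$ such that*

$$\|h_k-h_*\|_r\le c\,\gamma_k\qquad\text{for }k=1,2,3,\ldots\tag{3}$$

*Remark 3* Proposition 2 of [8] asserts (3) under Conditions 1–3 when the $A_k$ are identically distributed and, for some $0<\sigma<1$ and $\epsilon>0$,

$$E\exp\Big\{\frac{\delta\sigma}{(1-\sigma)\epsilon}\|A_1\|^{(1+\epsilon)/\alpha}\Big\}<\infty\qquad\text{and}\qquad\frac1\sigma+M_\alpha<\frac\delta r,$$

where $M_\alpha=\max\{\lceil2(1-\alpha)/\alpha\rceil,\lfloor4/(3\alpha)\rfloor\}$. These hypotheses give Condition 4 with $\beta_0=(1+\epsilon)/\alpha$. The choice $m=M_\alpha$ satisfies (F), since $M_\alpha\ge1$ and $M_{2/3}=2$. Finally, $1/\sigma>1$. Hence that result is contained in Proposition 2 above.

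For bounded matrices the endpoint value of $r$ is also allowed.

**Condition 4′.** There is a constant $c'$ such that $\|A_k\|\le c'$ almost surely for all $k$.

**Proposition 4** *Assume Conditions 1–3 and 4′. If $r\ge1$ and $1+m\le\delta/r$, then (3) holds for some constant $c$.*

Proposition 4 of [8] is the case $m=M_\alpha$, $1+m=\delta/r$. When $\alpha>\frac23$ we may take $m=1$, so the range is $1\le r\le\delta/2$. The following example, which is not needed for the proof, shows that this range cannot be enlarged when $\alpha=1$.

*Example 1* Let $d=1$, $\alpha=1$ and $h_1=0$. Let $N$ equal $2^i$ with probability $i^{-2}2^{-i\delta/2}$ for $i\ge1$, and equal $0$ otherwise, so that $EN^{\delta/2}<\infty$. Let $\zeta$ be a symmetric random sign independent of $N$, and set

$$A_k=1+\zeta\,1_{\{k\le N\}},\qquad b_1=\zeta\sqrt N,\qquad b_k=0\quad(k\ge2).$$

By Cauchy–Schwarz, each sum $\sum f_l\xi_l$ in (2) has modulus at most $\sqrt N(\sum f_l^2)^{1/2}$. Thus Conditions 1–3 and 4′ hold, $h_*=0$, and $\eta=\frac12$ is allowed. For $n=2^i$ we have $h_{n+1}=-\sqrt n$ on the event $\{\zeta=-1,\,N=n\}$. Therefore $n^{r/2}E|h_{n+1}|^r\ge\frac12i^{-2}n^{r-\delta/2}$, and (3) with $\eta=\frac12$ fails for every $r>\delta/2$.

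## 3 PROOF OF PROPOSITIONS 2 AND 4

The two propositions are proved together. The letter $c$ denotes a finite constant which does not depend on $k$ and may change from one occurrence to the next. We need three more definitions.

**(G)** Put $z_k=b_k-A_kh_*$. Define running averages by $u_1=0$, $U_1=0$ and

$$u_{k+1}=(1-\mu_k)u_k+\mu_kz_k,\qquad U_{k+1}=(1-\mu_k)U_k+\mu_k(A_k-A_*).$$

**(H)** Put $\Pi=\prod_{l=1}^\infty\max\{1,\mu_l\|A_l\|\}$ and $K_k=\Pi\cdot(1+\|A_k\|)$. Note that $\Pi\ge1$.

**(I)** Put $p=(1+m)r$, so that $2r\le p\le\delta$. Define $q\in(p,\infty]$ by $1/p=1/\delta+1/q$.

In Proposition 2 we have $p<\delta$, so $q$ is finite. Hence, under the hypotheses of either proposition, Lemmas 5 and 6 of Section 4 give

$$\|u_k\|_\delta+\|U_k\|_\delta\le c\mu_k^{1/2}\qquad\text{and}\qquad\|K_k\|_q\le c.\tag{4}$$

*Step 1: a crude bound.* Let $w_k=h_k-h_*-u_k$. By (1) and (G),

$$w_{k+1}=(I-\mu_kA_k)w_k+\mu_ke_k,\qquad\text{where }e_k=(I-A_k)u_k.\tag{5}$$

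Hölder's inequality and (4) yield

$$\|e_k\|_p\le\|\Pi e_k\|_p\le\|K_k\|_q\|u_k\|_\delta\le c\mu_k^{1/2}.\tag{6}$$

The symmetric matrix $I-\mu_lA_l$ has its eigenvalues in $[1-\mu_l\|A_l\|,\,1]$, so its norm is at most $\max\{1,\mu_l\|A_l\|\}$. Iterating (5) therefore gives $\|w_k\|\le\Pi\cdot\big(\|w_1\|+\sum_{j<k}\mu_j\|e_j\|\big)$. Since $w_1$ is non-random and $\|\Pi\|_p\le\|K_1\|_q$, we obtain

$$\|w_k\|_p\le c\sum_{j=1}^kj^{-3\alpha/2}\le c\,\mu_k^{(1-m)/2}.\tag{7}$$

For the last inequality, put $\theta=\alpha(m-1)/2\ge0$, so that $\mu_k^{(1-m)/2}=k^\theta$. If $\alpha>\frac23$, the sum is bounded. If $\alpha\le\frac23$, then (F) gives $\theta>0$ and $-3\alpha/2\le\theta-1$, so the sum is at most $\sum_{j\le k}j^{\theta-1}\le ck^\theta$.

*Step 2: the change of variables.* Let $y_k=(I+U_k)w_k$. By (G) and (5),

$$\begin{aligned}y_{k+1}-y_k&=(U_{k+1}-U_k)w_k+(I+U_{k+1})(w_{k+1}-w_k)\\&=\mu_k\big[(A_k-A_*-U_k)w_k+(I+U_{k+1})(e_k-A_kw_k)\big].\end{aligned}$$

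The terms $A_kw_k$ and $-A_kw_k$ cancel. Substituting $A_*w_k=A_*y_k-A_*U_kw_k$, we find

$$y_{k+1}=(I-\mu_kA_*)y_k+\mu_kV_kw_k+\mu_k(I+U_{k+1})e_k,\tag{8}$$

where $V_k=(A_*-I)U_k-U_{k+1}A_k$. Hölder's inequality, (4), (6) and $2r\le p$ give

$$\|V_k\|_p\le c\|U_k\|_\delta+\|U_{k+1}\|_\delta\|K_k\|_q\le c\mu_k^{1/2},\tag{9}$$

$$\|(I+U_{k+1})e_k\|_r\le(1+\|U_{k+1}\|_p)\|e_k\|_p\le c\mu_k^{1/2}.\tag{10}$$

*Step 3: absorption.* Let $X_k$ stand for either $U_k$ or $V_k$, so that $\|X_k\|_p\le c\mu_k^{1/2}$. For $x\ge0$ and $\epsilon>0$ we have $x\le\epsilon+\epsilon^{1-m}x^m$, as one sees by considering $x\le\epsilon$ and $x>\epsilon$. Apply this with $x=\|X_k\|$. Hölder's inequality with $1/r=m/p+1/p$, followed by (7), gives

$$\|X_kw_k\|_r\le\epsilon\|w_k\|_r+\epsilon^{1-m}\|X_k\|_p^m\|w_k\|_p\le\epsilon\|w_k\|_r+c\,\epsilon^{1-m}\mu_k^{1/2}.\tag{11}$$

By (7) and (11), $\|w_k\|_r$ and $\|y_k\|_r$ are finite for every $k$. Since $w_k=y_k-U_kw_k$, taking $X_k=U_k$ and $\epsilon=\frac12$ in (11) yields

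$$\|w_k\|_r\le2\|y_k\|_r+c\mu_k^{1/2}.\tag{12}$$

*Step 4: the scalar recursion.* Choose $k_0$ such that

$$\mu_k\|A_*\|\le1\quad\text{and}\quad\gamma_{k+1}\ge(1-\eta\mu_k)\gamma_k\qquad\text{for }k\ge k_0.\tag{13}$$

The second requirement can be met because $(1+1/k)^{-s}\ge1-s/k$ for $s>0$. Take $s=\eta$ if $\alpha=1$. If $\alpha<1$, take $s=\alpha/2$ and note that $1/k=o(\mu_k)$.

For $k\ge k_0$ we have $\|I-\mu_kA_*\|=1-\lambda_{\min}\mu_k$. Fix $\epsilon=(\lambda_{\min}-\eta)/3$ and take $L_r$ norms in (8). Using (10), then (11) with $X_k=V_k$, and then (12), we obtain a constant $c_1$ such that

$$\|y_{k+1}\|_r\le\big(1-(\eta+\epsilon)\mu_k\big)\|y_k\|_r+c_1\mu_k\gamma_k\qquad\text{for }k\ge k_0.\tag{14}$$

Here we used $\lambda_{\min}-2\epsilon=\eta+\epsilon$ and $\mu_k^{1/2}\le\gamma_k$. The coefficient of $\|y_k\|_r$ is non-negative by (13).

Choose $L\ge c_1/\epsilon$ so large that $\|y_k\|_r\le L\gamma_k$ for all $k\le k_0$. If this bound holds at some $k\ge k_0$, then (14) and (13) give

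$$\|y_{k+1}\|_r\le(1-\eta\mu_k)L\gamma_k\le L\gamma_{k+1}.$$

So it holds for all $k$. Finally, by (12) and (4),

$$\|h_k-h_*\|_r\le\|w_k\|_r+\|u_k\|_r\le2L\gamma_k+c\mu_k^{1/2}\le c\gamma_k.\qquad\square$$

## 4 SUBSIDIARY RESULTS AND THEIR PROOFS

It remains to prove the two bounds in (4). The first is the only place where Condition 3 is used.

**Lemma 5** *Under Conditions 1–3, the averages in (G) satisfy $\|u_k\|_\delta+\|U_k\|_\delta\le c\mu_k^{1/2}$ for all $k\ge1$.*

*Proof* Both averages vanish at $k=1$. For $k\ge1$,

$$u_{k+1}=\sum_{l=1}^kf_{l,k}\,z_l,\qquad U_{k+1}=\sum_{l=1}^kf_{l,k}(A_l-A_*),\qquad f_{l,k}=\mu_l\prod_{i=l+1}^k(1-\mu_i).$$

Since $z_l=(b_l-b_*)-(A_l-A_*)h_*$, applying (2) to each component gives

$$\|u_{k+1}\|_\delta+\|U_{k+1}\|_\delta\le cS_k^{1/2},\qquad\text{where }S_k=\sum_{l=1}^kf_{l,k}^2.$$

We claim that $S_k\le\mu_k$. This holds for $k=1$, where both sides equal $1$. For $k\ge2$, the inequality $k^\alpha-1\le(k-1)^\alpha$ says that $(1-\mu_k)\mu_{k-1}\le\mu_k$. Thus $S_{k-1}\le\mu_{k-1}$ implies

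$$S_k=(1-\mu_k)^2S_{k-1}+\mu_k^2\le(1-\mu_k)\mu_k+\mu_k^2=\mu_k.$$

This proves the claim, and the lemma follows because $\mu_k\le2\mu_{k+1}$. $\square$

**Lemma 6** *The variables in (H) satisfy $\sup_k\|K_k\|_\nu<\infty$ for every $1\le\nu<\infty$ under Condition 4, and for every $1\le\nu\le\infty$ under Condition 4′.*

*Proof* Under Condition 4′ we have $K_k\le(1+c')\prod_l\max\{1,\mu_lc'\}$ almost surely, and only finitely many factors differ from $1$.

Under Condition 4, fix $\beta$ with $1/\alpha<\beta<\beta_0$. Then $s=\sum_l\mu_l^\beta$ is finite. For every $t>0$ the function $tx^\beta-ax^{\beta_0}$ is bounded above on $[0,\infty)$, so

$$\sup_lE\exp\{t\|A_l\|^\beta\}<\infty.\tag{15}$$

Since $\beta>1$, we have $\max\{1,x\}\le\exp(x^\beta)$ for $x\ge0$. Jensen's inequality with the weights $\mu_l^\beta/s$ now gives

$$\Pi^{2\nu}\le\exp\Big\{2\nu\sum_{l=1}^\infty\mu_l^\beta\|A_l\|^\beta\Big\}\le\sum_{l=1}^\infty\frac{\mu_l^\beta}{s}\exp\{2\nu s\|A_l\|^\beta\}.$$

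By (15), the right side has finite expectation, and also $\sup_k\|A_k\|_{2\nu}<\infty$. Hence $\|K_k\|_\nu\le\|\Pi\|_{2\nu}(1+\|A_k\|_{2\nu})$ is bounded in $k$. $\square$

## References

[1] E. Berger. An almost sure invariance principle for stochastic approximation procedures in linear filtering theory. *Ann. Appl. Probab.*, **7** (1997), 444–459.

[2] M. Bravo and R. Cominetti. Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. arXiv:2208.04193 (2022).

[3] S. Chandak. Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach. arXiv:2607.17595 (2026).

[4] S. Chandak, A. K. Yadav, A. Özgür and N. Bambos. Heavy-tailed and long-range dependent noise in stochastic approximation: a finite-time analysis. arXiv:2603.19648 (2026).

[5] K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.*, **25** (1954), 463–483.

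[6] A. Durmus, E. Moulines, A. Naumov, S. Samsonov and H.-T. Wai. On the stability of random matrix product with Markovian noise: application to linear stochastic approximation and TD learning. arXiv:2102.00185 (2021).

[7] L. Gerencsér. Rate of convergence of recursive estimators. *SIAM J. Control Optim.*, **30** (1992), 1200–1227.

[8] M. A. Kouritzin. Inductive methods and rates of $r^{\text{th}}$-mean convergence in adaptive filtering. *Stochastics Stochastics Rep.*, **51** (1994), 241–268.

[9] M. A. Kouritzin and S. Sadeghi. Convergence rates and decoupling in linear stochastic approximation algorithms. arXiv:1501.02414 (2015).

[10] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*, second edition. Springer, New York, 2003.

[11] L. Ljung. Strong convergence of a stochastic approximation algorithm. *Ann. Statist.*, **6** (1978), 680–696.

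[12] S. Sastry and M. Bodson. *Adaptive Control: Stability, Convergence, and Robustness.* Prentice-Hall, Englewood Cliffs, 1989.

[13] H. Walk and L. Zsidó. Convergence of the Robbins–Monro method for linear problems in a Banach space. *J. Math. Anal. Appl.*, **139** (1989), 152–177.

[14] M. Watanabe. The $2r$th mean convergence of adaptive filters with stationary dependent random variables. *IEEE Trans. Inform. Theory*, **IT-30** (1984), 134–140.
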